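**SADDLE POINTS IN STOCHASTIC CONVEX PROGRAMMING WITH IMPERFECT RECALL**

Claude

*Autonomous unpublished manuscript*

Information gathered during a decision process is not always available to every later decision. Records are discarded, or the decisions are divided among agents who see different data. The following version of the N-stage model of Rockafellar [1] allows for this.

There are $d$ observations $\xi_j$, ranging over compact sets $\Xi_j\subset R^{\nu_j}$. Throughout, their distribution on $\Xi=\Xi_1\times\dots\times\Xi_d$ has the form

(1) $$\sigma(d\xi)=\rho(\xi)\,\sigma_1(d\xi_1)\cdots\sigma_d(d\xi_d),$$

where $\rho>0$ is Borel and $\sigma_j$ is a probability measure with support $\Xi_j$. There are $N$ decisions $x_k\in R^{n_k}$, forming a vector $x\in R^n$. The $k$th decision may use only the observations with indices in a given set $I_k$. We call $(I_1,\dots,I_N)$ the *pattern*. A *rule* is a bounded function $x:\Xi\to R^n$ whose $k$th component depends only on $(\xi_j)_{j\in I_k}$. Rules are Borel unless otherwise stated.

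The feasible set is

(2) $$D(\xi)=\{x\in X\mid f_i(\xi,x)\le 0,\ i=1,\dots,m\},$$

and the expected cost is $\Phi(x)=\int f_0(\xi,x(\xi))\,\sigma(d\xi)$. As in [1], $X$ is compact and convex, every $f_i(\xi,\cdot)$ is finite and convex on $R^n$, $f_0(\cdot,x)$ is Borel and summable, and $f_i(\cdot,x)$ is continuous for $i\ge1$. The problem is

(P) minimize $\Phi(x)$ over the rules with $x(\xi)\in D(\xi)$ for every $\xi\in\Xi$.

We call it *regular* if $\operatorname{int}X\ne\emptyset$ and, for some $\varepsilon>0$, some rule $\tilde x$ satisfies $\tilde x(\xi)\in X$ and $f_i(\xi,\tilde x(\xi))\le-\varepsilon$, $i=1,\dots,m$, almost everywhere.

Let $\mathcal X$ be the set of $X$-valued rules, and $\mathcal Y$ the set of $m$-tuples of finite nonnegative Borel measures on $\Xi$. The Lagrangian and the dual problem are

(3) $$L(x,y)=\Phi(x)+\sum_{i=1}^m\int f_i(\xi,x(\xi))\,y_i(d\xi),$$

(D) maximize $\inf_{x\in\mathcal X}L(x,y)$ over $y\in\mathcal Y$.

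A pair is a saddle point of $L$ on $\mathcal X\times\mathcal Y$ exactly when its members solve (P) and (D) and the two values agree. Under perfect recall, $I_k=\{1,\dots,k\}$, the main result of [1] provides a saddle point for every regular problem. That result covers the wider class of "laminary" distributions; see also Rockafellar and Wets [2, 3]. The multipliers can be singular, so the values of a rule on $\sigma$-null sets matter.

Our aim is to determine how much can be forgotten before this result fails. A *cycle* of the pattern consists of $r\ge3$ distinct observations $j_1,\dots,j_r$ and decisions $k_1,\dots,k_r$ such that

(4) $$I_{k_s}\cap\{j_1,\dots,j_r\}=\{j_s,j_{s+1}\},\qquad s=1,\dots,r\quad(j_{r+1}=j_1).$$

A pattern without cycles is called *totally balanced*. Examples are the patterns in which every $I_k$ is an interval, so that each decision remembers a window of the past. The four-stage pattern $\{1\},\{1,2\},\{2,3\},\{1,3,4\}$ has a cycle.

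For distributions (1), we show that every regular problem has a saddle point if and only if no cycle consists entirely of observations with uncountable range. Each such cycle carries a regular linear program with Lipschitz coefficients and no optimal rule. One might try to restore existence by admitting universally measurable rules, for which (3) still makes sense. For Lebesgue measure on a cube and any pattern with a cycle, whether this always succeeds turns out to be independent of the axioms ZFC of set theory.

The question does not arise in the almost sure formulations used in recent work on multipliers [4] and on teams [5]. The closest earlier results known to us outside [1–3] are the removal lemmas of Petrov [6] and of Coregliano and Razborov [7]. These alter functions of several variables on null sets so that closed conditions hold at all tuples of distinct points. In general they use the axiom of choice and yield only Lebesgue measurable functions, which cannot be inserted in (3). Borel corrections are obtained in [7] for special kinds of constraints. Here the constraints are arbitrary and the criterion concerns the information.

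We begin with the part of the theory that does not depend on the pattern. Following [1], let $(P_{\mathcal L})$ be the problem with the constraints imposed only almost everywhere, and $(P_{\mathcal C})$ the restriction of (P) to continuous rules. Let $(P_{\mathcal U})$ be the extension of (P) to universally measurable rules.

**THEOREM 1.** *For every pattern and every regular problem, there is a finite number $v$ with*
$$v=\min(P_{\mathcal L})=\inf(P_{\mathcal U})=\inf(P)=\inf(P_{\mathcal C})=\max(D).$$
*Some $\bar y\in\mathcal Y$ satisfies $L(x,\bar y)\ge v$ for all universally measurable $X$-valued rules $x$.*

*Proof.* Fix a cube $B=[-R_0,R_0]^n$ containing $X$. By convexity, $|f_0|$ is bounded on $B$ by a summable function of $\xi$. The other $f_i$ are jointly continuous [8, Theorem 10.7].

For $\delta>0$, take a finite partition of unity $(\psi_a)$ on $\Xi_j$ by nonzero continuous functions whose supports have diameter less than $\delta$. Put
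$$\kappa_j(s,t)=\sum_a\frac{\psi_a(s)\psi_a(t)}{\int\psi_a\,d\sigma_j},\qquad S_\delta x(\xi)=\int x(\eta)\prod_j\kappa_j(\xi_j,\eta_j)\,\sigma_j(d\eta_j).$$
The operator $S_\delta$ takes rules to continuous rules. It is a contraction of $L^1(\sigma_1\times\dots\times\sigma_d)$, and $S_\delta x\to x$ uniformly for continuous functions $x$ as $\delta\to0$. Hence, for each rule $x$, we have $S_\delta x\to x$ almost everywhere along some sequence $\delta\to0$. If $x(\xi)\in X$ and $f_i(\xi,x(\xi))\le\alpha$ almost everywhere for $i\geq 1$, then Jensen's inequality and uniform continuity give

(5) $$S_\delta x(\xi)\in X,\qquad f_i(\xi,S_\delta x(\xi))\le\alpha+\omega(\delta)\quad\text{for every }\xi,$$

where $\omega(\delta)\to0$.

Apply this to $(1-\lambda)x+\lambda\tilde x$, with $x$ feasible for $(P_{\mathcal L})$ and $\alpha=-\lambda\varepsilon$. Letting $\delta\to0$ and then $\lambda\to0$, we obtain $\inf(P_{\mathcal C})\le\Phi(x)$. So $(P_{\mathcal L})$, (P) and $(P_{\mathcal C})$ have the same finite value $v$. It is attained in $(P_{\mathcal L})$, where a continuous convex function is minimized over a bounded closed convex subset of $L^2(\sigma)$.

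Write $X=\{\gamma\le0\}$, with $\gamma$ finite, convex and negative at some point $x^\circ$. For small $\delta$ and $\lambda$, the continuous rule $(1-\lambda)S_\delta\tilde x+\lambda x^\circ$ makes $\gamma,f_1,\dots,f_m$ negative everywhere. The multiplier theorem under Slater's condition [9, §8.3], with constraint space $C(\Xi)^{m+1}$, gives $\bar y\in\mathcal Y$ and a finite measure $y_0\ge0$ such that
$$L(x,\bar y)+\int\gamma(x(\xi))\,y_0(d\xi)\ge v$$
for all continuous $B$-valued rules. Every universally measurable $B$-valued rule is a limit of such rules almost everywhere for $\sigma+y_0+\sum\bar y_i$, as one sees by approximating each component in its own variables. The inequality therefore extends to these rules. For $X$-valued rules the integral of $\gamma$ is nonpositive, so $L(x,\bar y)\ge v$. Since $L(x,y)\le\Phi(x)$ whenever $x$ is feasible everywhere, the remaining equalities follow. ∎

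A saddle point thus exists exactly when (P) has a solution. We obtain one by correcting a solution of $(P_{\mathcal L})$ on a null set. The combinatorial fact needed is due to Brouwer and Kolen [10] (see also [11]): *a totally balanced pattern with $d\ge1$ has an observation $j$ such that the sets $I_k$ containing $j$ are linearly ordered by inclusion.* We eliminate this observation by passing to set-valued decisions. For that reason the next theorem is stated without convexity.

**THEOREM 2.** *Let the pattern be totally balanced, let $Z_1,\dots,Z_N$ be compact metric spaces, and let $\Gamma\subset\Xi\times\prod Z_k$ be closed. Let $x_k:\Xi\to Z_k$ be Borel and depend only on $(\xi_j)_{j\in I_k}$, and suppose $(\xi,x(\xi))\in\Gamma$ almost everywhere. Then there are Borel maps $\bar x_k$, with the same restrictions on dependence, such that $\bar x=x$ almost everywhere and $(\xi,\bar x(\xi))\in\Gamma$ for every $\xi$.*

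*Proof.* We may take $\rho=1$. We use induction on $d$, the case $d=0$ being trivial. Renumber so that observation $d$ belongs exactly to $I_1\subset\dots\subset I_K$, where $K\ge0$. Write $\xi=(\eta,t)$ with $t=\xi_d$.

Put $G_0=\Xi_d$. For $1\le k\le K$, let $G_k(\eta)$ be the support of the image of $\sigma_d$ under
$$t\mapsto(t,x_1(\eta,t),\dots,x_k(\eta,t)).$$
Then $G_k$ takes values in the space of nonempty compact subsets of $\Xi_d\times Z_1\times\dots\times Z_k$, which is compact in the Hausdorff metric. It depends only on the coordinates in $I_k\setminus\{d\}$. It is Borel, because $G_k(\eta)$ meets an open set exactly when that set has positive image measure. The following hold:

a) for every $\eta$ and $1\le k\le K$, the projection of $G_k(\eta)$ that omits the last factor equals $G_{k-1}(\eta)$;

b) for almost every $\eta$, each $(t,z_1,\dots,z_K)\in G_K(\eta)$ satisfies
$$(\eta,t,z_1,\dots,z_K,x_{K+1}(\eta),\dots,x_N(\eta))\in\Gamma.$$

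Statement a) uses compactness, and b) uses Fubini's theorem and the closedness of $\Gamma$.

Both conditions are closed in $(\eta,G_1,\dots,G_K,x_{K+1},\dots,x_N)$, and the pattern $(I_k\setminus\{d\})$ is totally balanced. By induction there are Borel modifications $\bar G_1,\dots,\bar G_K,\bar x_{K+1},\dots,\bar x_N$ satisfying a) and b) for every $\eta$.

Now define $\bar x_1,\dots,\bar x_K$ in turn, choosing $\bar x_k(\xi)$ in the compact set
$$\{z\mid(t,\bar x_1(\xi),\dots,\bar x_{k-1}(\xi),z)\in\bar G_k(\eta)\}.$$
This set is nonempty by a) and the preceding choice. It depends only on $(\xi_j)_{j\in I_k}$ and has a Borel graph, so it has a Borel selection in those variables [12, Theorem 18.18]. Take $\bar x_k(\xi)=x_k(\xi)$ when that point belongs to the set, and use the selection otherwise. By b), $(\xi,\bar x(\xi))\in\Gamma$ everywhere.

For almost every $\eta$ the modifications changed nothing. For such $\eta$ and almost every $t$, the point $(t,x_1(\xi),\dots,x_K(\xi))$ lies in $G_K(\eta)$. Hence $\bar x=x$ almost everywhere. ∎

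We turn to patterns with a cycle. Fix $r\ge3$, read indices $j$ modulo $r$, and put $q=3r^2+1$. The elements of $\mathbb Z_q$ will be called *colours*. We construct a system of inequalities whose finite parts have continuous solutions, although the whole system has no Borel solution.

The system is built from finite graphs $H_0,H_1,\dots$, each with $r$ classes of vertices. Edges join consecutive classes, a *$j$-edge* joining class $j$ to class $j+1$. A *polygon* is a tuple $(z_1,\dots,z_r)$, with $z_j$ in class $j$, such that every $(z_j,z_{j+1})$ is an edge. Each polygon will have a *state* in $\mathbb Z_q\cup\{*\}$; we fix a bijection of this set with $\mathbb Z_{q+1}$. The graph $H_0$ is a single polygon with state $*$. We pass from $H_{p-1}$ to $H_p$ in two steps.

First form a graph $H_p'$. Its vertices are the tuples $(z,a,a',b)$, where $z$ is a vertex of $H_{p-1}$, $a,a'\in\mathbb Z_q$ and $b\in\mathbb Z_{q+1}$. Classes and adjacency are determined by the entries $z$. Writing $a_j,a_j',b_j$ for the entries at a vertex of class $j$, give a $j$-edge the colour $a_j+a'_{j+1}$, and give a polygon the state corresponding to $\sum_jb_j$. Call a polygon of $H_p'$ *legal* if, for every colour $c$:

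- if its projection in $H_{p-1}$ has state $c$, then it has state $c$;
- if it has state $c$, then all but at most one of its edges have colour $c$.

The second step removes unwanted circuits by attaching parity data to the vertices. This device is adapted from the covering constructions of Hodkinson and Otto [13] and of Hubička, Konečný and Nešetřil [14]. Call a set $C$ of edges of $H_p'$ *thin* if no legal polygon has more than $r-2$ edges in $C$. A vertex of $H_p$ is a pair $(w,\tau)$, where $w$ is a vertex of $H_p'$ and $\tau$ assigns a vector $\tau_C\in\mathbb Z_2^C$ to every thin $C$. Join $(w,\tau)$ to $(w',\tau')$ when $e=(w,w')$ is an edge of $H_p'$ and

(6) $$\tau_C+\tau'_C=\mathbf 1_e\quad\text{for every thin }C\ni e,$$

where $\mathbf 1_e$ is the unit vector at $e$. Classes, colours and states are inherited from $H_p'$. The projections $H_p\to H_p'\to H_{p-1}$ take edges to edges.

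A *detour* for a pair $(z_j,z_{j+1})$ is a tuple $(z_1,\dots,z_r)$ extending it in which $(z_s,z_{s+1})$ is an edge for all $s\ne j$.

**LEMMA 1.** *Let $p\ge1$. Every polygon of $H_p$ projects to a legal polygon of $H_p'$. If a pair $(z_j,z_{j+1})$ in $H_p$ projects to a nonadjacent pair in $H_{p-1}$, then all its detours have the same projection in $H_{p-1}$.*

*Proof.* Any $r-1$ edges of a polygon determine it, so the edge set $C$ of an illegal polygon is thin. Summing (6) around a polygon above it would give $0=\sum_{e\in C}\mathbf 1_e$, which is false.

For the second assertion, let $w_j,w_{j+1}$ be the projections of $z_j,z_{j+1}$ in $H_p'$. They are nonadjacent. Take two detours, and let $C$ consist of the projections of their edges in $H_p'$. There is no $j$-edge in $C$. A polygon with $r-1$ edges in $C$ would therefore have its $(j-1)$-edge and its $(j+1)$-edge in $C$. It would contain both $w_j$ and $w_{j+1}$, which is impossible. So $C$ is thin.

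Sum (6) along either detour. The result shows that the indicator of its projected edge set is the sum of the vectors $\tau_C$ at $z_j$ and $z_{j+1}$. The two projected edge sets therefore coincide. ∎

Let $T_j$ be the inverse limit of the $j$th vertex classes. It is a countable product of finite sets with more than one element, and hence a Cantor set. For $t\in T=\prod T_j$, let $t^p$ denote the corresponding tuple in $H_p$. For a colour $c$, define
$$O_c^M=\{t\mid t^p\text{ is a polygon with state }c\text{ for some }p\le M\},\qquad O_c=\bigcup_M O_c^M.$$
Let $Q=\{h\in[0,1]^{\mathbb Z_q}\mid\sum_ch^c\le3\}$. Our system, in unknown functions $h_j:T_j\times T_{j+1}\to Q$, is

(7) $$\sum_{j=1}^rh_j^c(t_j,t_{j+1})\ge1\qquad\text{for all }c\in\mathbb Z_q,\ t\in O_c.$$

**LEMMA 2.** *For every $M$, the system (7) with $O_c^M$ in place of $O_c$ has a continuous solution.*

*Proof.* Given $(t_j,t_{j+1})$, let $\ell_j$ be the largest level $p\le M$ at which this pair is an edge. Let $h_j(t_j,t_{j+1})$ be the indicator of the following colours, omitting any that are undefined:

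- the colours of the edge at levels $\ell_j$ and $\ell_j-1$;
- if $\ell_j\le M-2$ and the pair has a detour at level $\ell_j+2$, the state of the polygon at level $\ell_j$ below that detour, provided this state is not $*$.

The last colour does not depend on the detour, by Lemma 1. Thus $h_j$ takes values in $Q$. It depends only on the pair at level $M$, so it is continuous.

Let $t\in O_c^M$ and $\ell=\min_j\ell_j$. Then $\ell\ge1$. By legality, $t^\ell$ has state $c$ and at most one of its edges has another colour. If two indices satisfy $\ell_j\le\ell+1$, one of them has colour $c$ at level $\ell$, and $h_j^c=1$ for that index. Otherwise $\ell_j=\ell$ for a single $j$, and $\ell_s\ge\ell+2$ for all $s\ne j$. Then $t^{\ell+2}$ is a detour for the $j$th pair, and again $h_j^c=1$. ∎

Next we average a solution of (7). Let $\mathbb N=\{1,2,\dots\}$. For $u\in\mathbb Z_q^{\mathbb N}$, write $\operatorname{supp}u=\{p\mid u(p)\ne0\}$, and let $u+c$ be the result of adding the colour $c$ to every entry.

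**LEMMA 3.** *If (7) has a Borel (respectively, universally measurable) solution, then there is a Borel (respectively, universally measurable) set $A\subset\mathbb Z_q^{\mathbb N}$ such that:*

(8) *if the supports of $u_1,\dots,u_r$ have pairwise finite intersections, then some $u_j$ belongs to $A$;*

(9) *no $u$ has all of its $q$ translates $u+c$ in $A$.*

*Proof.* Define a probability $\mu_{j,u}$ on $T_j\times T_{j+1}$ level by level. Given a $j$-edge of $H_{p-1}$, choose uniformly an edge of $H_p'$ above it with colour $u(p)$, and then choose uniformly an edge of $H_p$ above that. The probability of a cylinder depends on finitely many entries of $u$, so $\mu_{j,u}$ is a Borel kernel. Consequently
$$\chi^c(u)=\sum_j\int h_j^c\,d\mu_{j,u}$$
is Borel or universally measurable along with the $h_j$ [15, Propositions 7.29 and 7.46]. Clearly $\sum_c\chi^c(u)\le3r$.

Suppose that $c$, $p_0\geq 1$ and $u_1,\dots,u_r$ are such that, for each $p\ge p_0$, at most one $u_j(p)$ differs from $c$. We construct a random $t\in O_c$ for which each $(t_j,t_{j+1})$ has law $\mu_{j,u_j}$.

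Given the polygon $t^{p-1}$, choose uniformly a polygon of $H_p'$ above it with colours $u_1(p),\dots,u_r(p)$, and with state $*$ if $p<p_0$ and $c$ otherwise. This polygon is legal. The pairs $(a_s,a'_{s+1})$ are independent of each other and of the $b_s$, and each is uniform subject to its prescribed sum. Since $r\ge3$, any two of the $b_s$ are independent and uniform, and the indices $j-1,j,j+1$ are distinct. The $j$-edge is therefore uniform among the edges of colour $u_j(p)$ above the $j$-edge of $t^{p-1}$.

Now choose $t^p$ uniformly among the polygons of $H_p$ above the chosen one. For each thin $C$, condition (6) concerns at most $r-2$ of its edges. Some edge other than the $j$th is thus unconstrained, and deleting it leaves a path. Every admissible choice of $\tau_C$ at the two ends of the $j$-edge extends along this path, in a positive number of ways that does not depend on the choice. So polygons above the chosen one exist, and the $j$-edge of $t^p$ is a uniform lift. Conditionally on all earlier levels, this edge is chosen exactly as in the definition of $\mu_{j,u_j}$.

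Taking expectations in (7) gives $\sum_j\chi^c(u_j)\ge1$. Put
$$\varphi(u)=\frac1q\sum_c\chi^c(u+c),\qquad A=\{u\mid\varphi(u)\ge1/r\}.$$
Under the hypothesis of (8), the preceding inequality applies to $u_1+c,\dots,u_r+c$ for every $c$. Hence $\sum_j\varphi(u_j)\ge1$, which proves (8). Finally, $\sum_c\varphi(u+c)\le3r<q/r$, which proves (9). ∎

To exclude universally measurable solutions we use the following principle.

(T) *Let $\mathcal S$ be a nonempty family of infinite subsets of $\mathbb N$, closed under supersets and finite changes. Then there is a finite-to-one map $\theta:\mathbb N\to\mathbb N$ such that $\{E\mid\theta^{-1}(E)\in\mathcal S\}$ either contains every infinite set or is contained in a nonprincipal ultrafilter.*

This is a consequence of the semifilter trichotomy, which Laflamme [16] derived from the cardinal inequality $\mathfrak u<\mathfrak g$ (see [17, §9]). That inequality is consistent with ZFC if ZFC is consistent [18]. The second half of the next proof adapts the idea by which Larson [19] showed that medial limits need not exist.

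**LEMMA 4.** *No Borel set satisfies (8) and (9). If (T) holds, no universally measurable set does.*

*Proof.* By (9), $A$ is not comeager. If $A$ is Borel, its complement is therefore comeager in some cylinder $W$, obtained by fixing the entries before some $p_0$. Consider the compact space of tuples in $W^r$ having at most one nonzero entry at each $p\ge p_0$. Its $r$ projections onto $W$ are continuous and open, so they pull comeager sets back to comeager sets. By Baire's theorem, some such tuple has all its members outside $A$. This contradicts (8).

Now assume (T), and let $A$ be universally measurable. Put
$$\mathcal S=\{E\subset\mathbb N\mid(\operatorname{supp}u)\setminus E\text{ is finite for some }u\notin A\}.$$
This family is closed under supersets and finite changes, and it is nonempty by (9). By (8), it contains neither a finite set nor $r$ disjoint sets. The first alternative in (T) is thus impossible. We obtain $\theta$ and a nonprincipal ultrafilter $\mathcal F$ such that $\theta^{-1}(E)\notin\mathcal S$ whenever $E\notin\mathcal F$.

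It follows that the Haar measurable set $A'=\{u\mid u\circ\theta\in A\}$ contains $G=\{u\mid\operatorname{supp}u\notin\mathcal F\}$. Intersect the translates of $A'$ by all finitely supported sequences. The result is a measurable tail set containing $G$. Its measure is positive, because the $q$ sets $G+c$ cover $\mathbb Z_q^{\mathbb N}$. By the zero-one law its measure is one. Hence some $u$ has all its translates $u+c$ in $A'$, and $u\circ\theta$ violates (9). ∎

It remains to turn (7) into a stochastic program.

**THEOREM 3.** *Suppose the pattern has a cycle of length $r$ all of whose observations have uncountable range. Then, for suitable dimensions $n_k$ and $m=3r^2+1$, there is a regular problem (P) with no solution. In it, $X$ is a polytope, $f_0$ is a linear function of $x$ alone, and $f_1,\dots,f_m$ are affine in $x$ with coefficients Lipschitz in $\xi$. If (T) holds, $(P_{\mathcal U})$ has no solution either.*

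*Proof.* Renumber so that $I_j\cap\{1,\dots,r\}=\{j,j+1\}$ for $j\le r$, with indices modulo $r$. An uncountable compact set contains a Cantor set, so we may identify $T_j$ with a compact subset of $\Xi_j$. Let $\pi_j:\Xi_j\to T_j$ be a Borel nearest-point map.

For a vertex $z$ of class $j$ in $H_p$, $p\ge1$, let $[z]\subset T_j$ be its cylinder, and define on $\Xi_j$
$$w_z=\min\{1,\ (\operatorname{dist}(\cdot,T_j\setminus[z])-\operatorname{dist}(\cdot,[z]))^+\}.$$
This function is 2-Lipschitz and positive on $[z]$, and it vanishes wherever $\pi_j\notin[z]$. Put
$$\beta_c(\xi)=\sup\Big\{2^{-p}\min_{j\le r}w_{z_j}(\xi_j)\ \Big|\ p\ge1,\ (z_1,\dots,z_r)\text{ a polygon of }H_p\text{ with state }c\Big\}.$$
Then $\beta_c$ is Lipschitz with values in $[0,\tfrac12]$. It is positive when $(\xi_1,\dots,\xi_r)\in O_c$. It is at most $2^{-M}$ unless $(\pi_1\xi_1,\dots,\pi_r\xi_r)\in O_c^M$.

For $j\le r$ the decision is $x_j=(h_j,s_j)\in Q\times[0,1]$. The other decisions range over $[0,1]$ and play no part. Define $X$ by these restrictions together with $s_j\le2s_{j'}$ for all $j,j'\le r$. This is a polytope with nonempty interior. The cost is $f_0=s_1$, and the constraints are

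(10) $$\beta_c(\xi)\Big(1-\sum_{j=1}^rh_j^c\Big)-s_1\le0,\qquad c\in\mathbb Z_q.$$

The constant rule $h_j=0$, $s_j=1$ shows that the problem is regular. Composing the functions of Lemma 2 with the $\pi_j$ and taking $s_j=2^{-M}$ gives a rule that is feasible everywhere. Since $s_1\geq 0$, both (P) and $(P_{\mathcal U})$ have value $0$.

Suppose an everywhere feasible rule has cost $0$. The set $\{\xi\mid s_1(\xi)=0\}$ is then nonempty, and it equals $\{\xi\mid s_j(\xi)=0\}$ for every $j\le r$. Each of $\xi_1,\dots,\xi_r$ is unavailable to some decision $j\le r$, so membership in this set does not depend on those coordinates. Fix the remaining coordinates at a point of the set. On the resulting slice $s_1$ vanishes identically, and (10) shows that the restrictions of the $h_j$ to $T_j\times T_{j+1}$ solve (7). Lemmas 3 and 4 now give both assertions. ∎

The multipliers are not at fault in this example, since $y=0$ solves (D). Combining Theorems 1–3, we reach the main result.

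**THEOREM 4.** *Fix a distribution of the form (1) and a pattern, and let the other data, including $m$ and the $n_k$, vary. The following are equivalent.*

*a) No cycle of the pattern consists entirely of observations with uncountable range.*

*b) In every problem, each rule that is feasible almost everywhere agrees almost everywhere with a rule that is feasible everywhere.*

*c) In every regular problem, $\min(P)=\max(D)$, so that $L$ has a saddle point on $\mathcal X\times\mathcal Y$.*

*When every $\Xi_j$ is uncountable, these conditions say that the pattern is totally balanced.*

*Proof.* Theorem 1 shows that b) implies c), and Theorem 3 that c) implies a).

Assume a), and let $x$ be feasible almost everywhere. Write $\xi=(\zeta,\eta)$, where $\zeta$ collects the observations with countable range, and give $\eta$ the product of its measures $\sigma_j$. By a diagonal argument, choose a sequence $\delta\to0$ along which $S_\delta x\to x$ almost everywhere and, for every $\zeta$, $S_\delta x(\zeta,\cdot)$ converges weakly in $L^2$. The limits are represented by a $B$-valued rule $x'$, equal to $x$ almost everywhere. Closed convex subsets of $L^2$ are weakly closed, so (5) shows that, for almost every $\eta$,

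(11) $$x'(\zeta,\eta)\in D(\zeta,\eta)\quad\text{for all }\zeta.$$

Regard $x_k'(\cdot,\eta)$ as a single decision depending on $\eta$. It takes values in a countable product of cubes, indexed by the values of the part of $\zeta$ available to decision $k$. This space is compact and metrizable, and (11) is a closed condition. By a), the pattern restricted to $\eta$ is totally balanced. Theorem 2 gives a Borel modification satisfying (11) for every $\eta$. As $\zeta$ has countable range, the modification is Borel in $(\zeta,\eta)$. ∎

Finally we consider universally measurable rules. A *medial limit* is a linear functional on bounded real sequences that lies between $\liminf$ and $\limsup$ and is universally measurable on $[-1,1]^{\mathbb N}$. Mokobodzki proved that one exists under the continuum hypothesis [20]. Its use to produce optimal strategies follows Nutz [21].

**COROLLARY.** *Fix a distribution of the form (1) and a pattern, and consider the assertion*

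(12) *in every regular problem, $L$ has a saddle point when $\mathcal X$ is enlarged to all universally measurable $X$-valued rules.*

*If a medial limit exists, (12) is true. If (T) holds, (12) is equivalent to condition a) of Theorem 4. In particular, for Lebesgue measure on $[0,1]^d$ and any pattern that is not totally balanced, (12) can be neither proved nor refuted in ZFC, provided ZFC is consistent.*

*Proof.* By Theorem 1, (12) says that $(P_{\mathcal U})$ has a solution in every regular problem. The statement about (T) therefore follows from Theorems 3 and 4.

Suppose a medial limit exists. Let $x$ solve $(P_{\mathcal L})$, and choose $\delta_p\to0$ with $S_{\delta_p}x\to x$ almost everywhere. Let $\bar x(\xi)$ be the coordinatewise medial limit of $S_{\delta_p}x(\xi)$. Then $\bar x$ is a universally measurable rule, equal to $x$ almost everywhere. For every $\xi$ and every $\alpha>0$, (5) places the sequence eventually in the closed convex set $\{z\in X\mid f_i(\xi,z)\le\alpha,\ i=1,\dots,m\}$. By separation, $\bar x(\xi)$ belongs to this set too. Thus $\bar x$ is feasible everywhere and solves $(P_{\mathcal U})$.

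The last statement follows because the continuum hypothesis and (T) are each consistent relative to ZFC. ∎
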